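# Ergodic Classical-Quantum Channels: Optimality of the Weak Converse and a Mixing Threshold for the Strong Converse

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a stationary ergodic classical-quantum channel which is causal and input memoryless, Bjelaković and Boche proved a coding theorem with weak converse: at a rate $R$ above the capacity $C$ the error probability is asymptotically at least $1-C/R$. We first show that this bound is optimal. For every $d\ge2$ and $0<C<\log d$ we construct a classical channel of this class, with $d$ output letters and capacity $C$, whose optimal error tends to $1-C/R$ for all $C<R<\log d$. We then determine which rates of decay of output correlations, uniform in the input, force a strong converse in this class. Superexponential decay does, and no exponential rate does. For prime power output dimension $d$ and correlations of order $d^{-\gamma g}$ across $g$ sites, $\gamma\ge1$, the largest gap between strong converse capacity and capacity is of order $(\log d)/\gamma$. We find it within a factor of three, and show that for $\gamma>1$ it is strictly larger for quantum outputs than for classical ones.

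## I. Introduction

The capacity of a memoryless classical-quantum channel (cq-channel) was found by Holevo [2] and by Schumacher and Westmoreland [3]. Winter [4] and Ogawa and Nagaoka [5] added the strong converse, by which the error probability tends to one at every higher rate. Strong converses for all finite-dimensional memoryless quantum channels were obtained recently in [6], [7].

Bjelaković and Boche [1] extended the coding theorem to stationary ergodic cq-channels which are input memoryless and causal (IMC), and then to channels with decaying input memory. Their converse comes from Fano's inequality and gives only the asymptotic error bound $1-C/R$. One might expect more. Their direct part rests on the Shannon-McMillan theorem, and the familiar stationary channels without a strong converse are not ergodic.

In this paper we show that ergodicity allows no improvement of this bound, and we find how fast the output of an IMC channel has to mix for a strong converse to be guaranteed.

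### A. Overview and Outline

Section II contains the definitions, among them the coefficient $\alpha_W(g)$. It is the largest covariance, over all inputs, between output observables of norm at most one on opposite sides of a gap of $g$ sites. Section III collects combinatorial tools.

In Section IV we construct a classical ergodic IMC channel whose optimal error tends to $1-C/R$ at every rate $C<R<\log d$ (Theorem IV.3). Markers in the input select one of infinitely many modes. Over a suitable block length, a mode works at a rate $R$ with probability about $C/R$ and is otherwise useless. Each mode is mixing, but longer codes can select slower modes.

This leaves open whether a uniform mixing rate restores the strong converse. In Section V we show that exponential mixing does not. For prime powers $d$ we obtain IMC channels with $\alpha_W(g)=O(d^{-\gamma g})$ that attain the Fano bound on any prescribed interval $(C,R_0)$ with $C>0$ and
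$$R_0<\frac{\log d}{4+4\gamma}\quad(\text{classical outputs},\ \gamma\ge\tfrac12),\qquad R_0<\frac{\log d}{2+\gamma}\quad(\text{quantum outputs},\ \gamma\ge1).$$

Section VI gives the opposite bound. For any stationary IMC channel with this decay, the error tends to one at rates above
$$C+\frac{\log d-C}{1+2\gamma}\quad(\text{classical outputs}),\qquad C+\frac{2\log d-C}{1+\gamma}\quad(\text{quantum outputs}).$$
It follows that a condition $\alpha_W=O(f)$ implies the strong converse for all stationary IMC channels if and only if $\liminf_g f(g)^{1/g}=0$. The exact size of the largest gap for given $\gamma$ remains open.

### B. Related Work

Wolfowitz [8] proved a strong converse for classical channels with finite memory. Dorlas and Morgan [9] proved one for quantum channels with ergodic Markovian noise and product inputs. Verdú and Han [10] and Hayashi and Nagaoka [11] characterized the strong converse for general channels in terms of information spectra.

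The strong converse is known to fail for averaged and decomposable channels [12]–[14], and for periodic channels with a random phase [15]. In these examples a single random choice affects the output forever, and the channels are not ergodic in the sense of [1]. We know of no earlier counterexample which is ergodic and IMC, and of no earlier bound on the gap in terms of the correlation length alone.

Several of our tools are borrowed. Sets of small bias go back to Naor and Naor [16], and Lemma V.1 is essentially the argument of Ambainis and Smith [17]. Lemma III.3 starts from the random Toeplitz tree codes of Sukhavasi and Hassibi [18]. Nested pairings of sites occur in [19]. The possibility of hiding entropy behind small correlations is discussed by Hastings [20] and by Brandão and Horodecki [21]. Section VI uses blocks separated by spacers, as in [22], and converts decay of correlations into a trace norm estimate, as in [21]. The sharp dimension factor in that estimate is due to Corrêa, Lami and Palazuelos [23].

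### C. Notation

Logarithms are to base 2, and $[s,t]$ is an interval of integers. We put $\mathcal B=\mathcal L(\mathbb C^d)$ and write $\mathcal B^I$ for the quasi-local algebra over $I\subseteq\mathbb Z$. The tracial state on any of these algebras is $\tau$. Von Neumann entropy and relative entropy are $S(\cdot)$ and $S(\cdot\|\cdot)$. Five standard facts, referred to as (A1)–(A5), are stated in the appendix.

## II. Classical-Quantum Channels

We use the framework of [1]. A cq-channel with finite input alphabet $A$ assigns to each $x\in A^{\mathbb Z}$ a state $W(x,\cdot)$ on $\mathcal B^{\mathbb Z}$. It is *stationary* if $W(T_{\rm in}x,b)=W(x,T_{\rm out}b)$ for the input and output shifts. It is *IMC* if for every finite interval $I$ the restriction of $W(x,\cdot)$ to $\mathcal B^I$ depends only on $x_I$. For $I=[1,n]$ the density operator of this restriction is denoted by $D_{x^n}$.

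We call $W$ *classical* if all local density operators are diagonal in the standard product basis. A stationary channel is *ergodic* if every stationary ergodic input measure produces an ergodic joint input-output state.

### A. Codes and Converses

Let $W$ be stationary and IMC. A code of length $n$ consists of words $u_1,\dots,u_M\in A^n$ and operators $b_i\ge0$ in $\mathcal B^{[1,n]}$ with $\sum_i b_i\le\mathbf 1$. The $i$-th message has error probability $1-\operatorname{tr}(D_{u_i}b_i)$. Let $e_n(R)$ and $\bar e_n(R)$ be the infima of the maximal and the average error over codes with $M\ge2^{nR}$. The capacity and the strong converse capacity are
$$C(W)=\sup\{R:e_n(R)\to0\},\qquad C^\dagger(W)=\inf\{R:\bar e_n(R)\to1\}.$$
Clearly $C^\dagger(W)\ge C(W)$, and the *strong converse* is the statement that they are equal.

Let $C_n(W)$ be the maximal Holevo information of the states $D_{x^n}$, and put $C_{\rm Holevo}(W)=\sup_nC_n(W)/n$. It is shown in [1, Section IV] that
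$$\bar e_n(R)\ge1-\frac{C_{\rm Holevo}(W)+1/n}{R}\qquad\text{for }R>C_{\rm Holevo}(W),\tag{1}$$
and that $C(W)=C_{\rm Holevo}(W)$ if $W$ is ergodic. We say that $W$ *attains the Fano bound at $R$* if both $e_n(R)$ and $\bar e_n(R)$ converge to $1-C(W)/R$.

**Lemma II.1.** *Let $W$ be stationary and IMC, and let $0<C<R_0$. Assume that*

1. *$S(D_{x^n})\ge n(\log d-C)$ for all $n$ and $x^n$;*
2. *for each $R\in(C,R_0)$ there are codes of all large lengths $n$ with at least $2^{nR-o(n)}$ words and maximal error at most $1-C/R+o(1)$.*

*Then $C(W)=C_{\rm Holevo}(W)=C$, and $W$ attains the Fano bound at every $R\in(C,R_0)$.*

*Proof.* The first assumption gives $C_{\rm Holevo}(W)\le C$. For $C\le R<R'<R_0$, the codes for $R'$ eventually have at least $2^{nR}$ words. Letting $R'\downarrow R$ we obtain $\limsup_ne_n(R)\le1-C/R$. In particular $C(W)\ge C$. The remaining inequalities follow from (1). ∎

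### B. Mixing Properties of CQ-Channels

A stationary channel is *output weakly mixing* if for all $x$ and all local $a,b$
$$\lim_{n\to\infty}\frac1n\sum_{l=0}^{n-1}\big|W(x,aT_{\rm out}^lb)-W(x,a)W(x,T_{\rm out}^lb)\big|=0 .$$
Such a channel is ergodic; see [24] and [1, Section VI].

For $g\ge1$ we define
$$\alpha_W(g)=\sup|W(x,ab)-W(x,a)W(x,b)|,$$
where the supremum runs over $x\in A^{\mathbb Z}$, $t\in\mathbb Z$, and all $a\in\mathcal B^{(-\infty,t]}$ and $b\in\mathcal B^{[t+g+1,\infty)}$ of norm at most one. This function is non-increasing. If it tends to zero, then $W$ is output weakly mixing and hence ergodic.

## III. Results on Packings and Sets of Small Bias

Both constructions encode a real parameter in the length $k$ of a marker, by means of
$$\beta_k=\sqrt k-\lfloor\sqrt k\rfloor\in[0,1).$$

**Lemma III.1.** *Let $\beta\in[0,1)$ and $y_n\to\infty$. There are integers $k_n\le y_n$ with $k_n/y_n\to1$ and $\beta_{k_n}\to\beta$.*

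*Proof.* Take $k_n=j^2+\lfloor2\beta j\rfloor$ with $j=\lfloor\sqrt{y_n}\rfloor-1$. ∎

The next two lemmas are needed only in Section V. The first is a special case of Feinstein's argument [25].

**Lemma III.2.** *Let $\Omega$ be a non-empty subset of a finite abelian group $\Gamma$, and let $0<\eta<1$. There are $M\ge\eta|\Gamma|/|\Omega|$ elements $v_i\in\Gamma$ and disjoint sets $G_i\subseteq v_i+\Omega$ with $|G_i|\ge(1-\eta)|\Omega|$.*

*Proof.* Take a maximal such family, and let $G$ be the union of the $G_i$. By maximality, $|G\cap(v+\Omega)|>\eta|\Omega|$ for all $v$. Averaging over $v$ gives $\eta|\Gamma|<|G|\le M|\Omega|$. ∎

Now let $d$ be a prime power, $V=\mathbb F_d^f$ and $q=d^f$. Let $0<\theta\le\frac12$, and let $h,m,\Delta$ be positive integers with
$$36\,d^h\le q^\theta,\qquad\Delta\ge\theta m.\tag{2}$$
Put $\Lambda=[1-\Delta,m]$. A subset of $\Lambda$ is *initial* if it is empty or has one of the forms $[1-\Delta,t]$ and $[t,0]$. A partition $\Lambda=K\sqcup E\sqcup F$ is *admissible* if $K$ is initial and every positive element of $F$ exceeds all elements of $K\cup E$. In the application, $K$ will index variables known on one side of a gap, and $E$ will index variables erased by the gap.

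**Lemma III.3 (Conditional bias).** *There is a set $\Omega\subseteq V^\Lambda$ such that a uniformly distributed $u\in\Omega$ has the following properties.*

1. *For $0\le j\le m$, the vector $u_{[1-\Delta,j]}$ is uniform on a set of $q^{\Delta+j}d^{-hj}$ elements.*
2. *For every admissible partition, every non-trivial character $\psi$ of $V^F$ and every possible value of $u_K$,*
$$\big|\mathbb E[\psi(u_F)\mid u_K]\big|\le q^{-|E|(1-\theta)/(2\theta)}.$$
*If $K=\emptyset$, the right side may be multiplied by $2^{-\Delta}$. If $|E|\ge\Delta$, the left side is zero.*

*Proof.* We choose a linear tree code and then apply a non-linear bijection to each coordinate.

Fix an $h\times f$ matrix $H_0$ of rank $h$ over $\mathbb F_d$. Let $H_1,H_2,\dots$ be independent uniformly distributed matrices of the same size. For $\lambda=(\lambda_j)$ with $\lambda_j\in\mathbb F_d^h$ and support in $[1,m]$, put
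$$w_i(\lambda)=\sum_{j\ge i}H_{j-i}^{\mathsf T}\lambda_j\in V .$$
Suppose that $\lambda_N$ is the last non-zero entry of $\lambda$. Then $w_N(\lambda)\neq0$, and $w_i(\lambda)=0$ for $i>N$. For $i\ge1$, the vector $w_{N-i}(\lambda)$ is $H_i^{\mathsf T}\lambda_N$ plus a function of $H_0,\dots,H_{i-1}$. Hence $w_{N-1}(\lambda),w_{N-2}(\lambda),\dots$ are independent and uniform on $V$.

A *window* is a set $U=[1-\Delta,N]\setminus K$ with $K$ initial and $N\in[1,m]\setminus K$. For $N\in\Sigma\subseteq U$, let $X(U,\Sigma)$ be the number of $\lambda$ supported in $U\cap[1,m]$ such that $\lambda_N\ne0$ and $w_i(\lambda)=0$ for all $i\in U\setminus\Sigma$. With $\nu=|U|$ and $s=|\Sigma|$ we have
$$\mathbb E\,X(U,\Sigma)\le d^{h\min(\nu,m)}q^{s-\nu}.$$

The windows of size $\nu$ contained in $[1,m]$ are translates of each other and give the same random variables. Every other window of size $\nu$ is determined by $N\le\nu-1$ and by which of the two forms $K$ has. So at most $2\nu\cdot2^{\nu-1}$ distinct random variables belong to size $\nu$. Since $\sum_{\nu\ge1}\nu2^\nu6^{-\nu}=\frac34$, Markov's inequality shows that the matrices can be fixed so that
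$$X(U,\Sigma)\le6^\nu d^{h\min(\nu,m)}q^{s-\nu}\quad\text{for all }U,\Sigma.\tag{3}$$

Define
$$\mathcal Z=\Big\{z\in V^\Lambda:\ \sum_{i\in\Lambda,\ i\le j}H_{j-i}z_i=0\ \text{ for }1\le j\le m\Big\}.$$
The annihilator of $\mathcal Z$ consists of the vectors $(w_i(\lambda))_{i\in\Lambda}$. Identify $V$ with $\mathbb F_q$, put $\iota(z)=z^{-1}$ for $z\neq0$ and $\iota(0)=0$, and let
$$\Omega=\{(\iota(z_i))_{i\in\Lambda}:z\in\mathcal Z\}.$$
The first assertion holds because $H_0$ is onto and $\iota$ is a bijection.

For the second, write $\psi(u_F)=\prod_{i\in\Sigma}\psi_i(u_i)$ with $\emptyset\ne\Sigma\subseteq F$ and all $\psi_i$ non-trivial. Let $\chi$ be a non-trivial additive character of $\mathbb F_d$. The function $\psi_i\circ\iota$ has mean zero, so (A1) gives
$$\psi_i(\iota(z))=\sum_{w\in V\setminus\{0\}}c_i(w)\chi(w\cdot z),\qquad|c_i(w)|\le\frac{2\sqrt q+1}q\le\frac3{\sqrt q}.$$
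Thus $\psi(u_F)$ is a linear combination of the characters $\chi(\sum_iw_i\cdot z_i)$ for which $w$ has support exactly $\Sigma$.

Given $z_K$, the vector $z$ is uniform on a coset of $\{z\in\mathcal Z:z_K=0\}$. Such a character therefore has conditional mean zero unless $w$ agrees with some $w(\lambda)$ on $\Lambda\setminus K$. We may take $\lambda_j=0$ for $j\in K$, since for positive $j\in K$ this entry affects only coordinates in $[1-\Delta,j]\subseteq K$. The last non-zero entry of $\lambda$ is then at $N=\max\Sigma$.

Consequently the conditional mean of $\psi$ vanishes if $\max\Sigma\le0$. Otherwise, with $U=[1-\Delta,N]\setminus K$,
$$\big|\mathbb E[\psi(u_F)\mid u_K]\big|\le X(U,\Sigma)\,3^sq^{-s/2}.\tag{4}$$
Admissibility gives $E\subseteq U\setminus\Sigma$, so $e:=|E|\le\nu-s$. If $X(U,\Sigma)\ge1$, then (2) and (3) imply $1\le q^{\theta\nu-e}$, that is, $\nu\ge e/\theta$. In this case, since $\theta\le\frac12$, the right side of (4) is at most
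$$(18d^h)^\nu q^{s/2-\nu}\le2^{-\nu}q^{-e/2-(1/2-\theta)\nu}\le2^{-\nu}q^{-e(1-\theta)/(2\theta)}.$$
If $K=\emptyset$, then $\nu>\Delta$, which gives the additional factor. Finally, if $e\ge\Delta$, then (2) and (3) give
$$X(U,\Sigma)\le(6/q)^\Delta(6d^h)^m\le\big(6^{1+\theta}d^hq^{-\theta}\big)^m<1,$$
so that $X(U,\Sigma)=0$. ∎

## IV. Optimality of the Weak Converse for IMC Channels

Fix $d\ge2$ and $0<C<\log d$, and put $c=C/\log d$. The input alphabet is $A=\mathbb Z_d\cup\{\#\}$, and the elements of $\mathbb Z_d$ are called *data letters*. For $k\ge1$ let
$$r_k=1-(1-c)\beta_k\in(c,1],\qquad p_k=c/r_k\in(0,1),$$
$$N_k=\{i\ge1:\lfloor ir_k\rfloor>\lfloor(i-1)r_k\rfloor\}.$$
Note that $|N_k\cap[1,m]|=\lfloor mr_k\rfloor$.

Given $x\in A^{\mathbb Z}$, a pair $s<t$ is a *link of type $k$* if, for some $i\in N_k$, the word $x_{[s,t]}$ consists of $i$ data letters, then $k$ letters $\#$, then $i$ data letters. Each site is the left end of at most one link and the right end of at most one link.

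Let $\xi^1,\xi^2,\dots$ be independent stationary Markov chains on $\{0,1\}$, indexed by $\mathbb Z$. At each step $\xi^k$ is resampled with probability $k^{-4}$ and otherwise keeps its value. A resampled value is $1$ with probability $p_k$. A link $(s,t)$ of type $k$ is *open* if $\xi^k_t=1$.

The open links partition $\mathbb Z$ into increasing paths, some of which may be single sites. Give each path an independent uniform label from $\mathbb Z_d$, and let $Z_t$ be the label of the path through $t$. The classical channel $W$ has the output
$$Y_t=x_t+Z_t\pmod d,\tag{5}$$
where $\#$ is read as $0$.

**Lemma IV.1.** *$W$ is stationary and IMC, and $S(D_{x^n})\ge n(\log d-C)$ for all $n$ and $x^n$.*

*Proof.* Stationarity is clear. Since paths are increasing, two sites of an interval $I$ lie on the same path exactly when they are joined by open links inside $I$. The links inside $I$ and their types are determined by $x_I$. Hence $W$ is IMC.

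Let $N$ be the number of open links inside $[1,n]$. Given $\xi=(\xi^k)_k$, the word $Y_{[1,n]}$ is uniform on $d^{n-N}$ values. Consider a maximal run of $m$ data letters in $x^n$. The links inside $[1,n]$ that end in this run have a common type $k$, and there are at most $mr_k$ of them. On average at most $mr_kp_k=cm$ of them are open. Thus $\mathbb EN\le cn$, and
$$S(D_{x^n})\ge H(Y_{[1,n]}\mid\xi)\ge n(1-c)\log d.\qquad∎$$

**Lemma IV.2.** *$W$ is output weakly mixing.*

*Proof.* Fix $x$, finite intervals $I,J$, and $a\in\mathcal B^I$, $b\in\mathcal B^J$ of norm at most one. Let $l$ be so large that $J+l$ lies to the right of $I$. We may replace $a$ and $b$ by their diagonal parts and regard them as functions of the output.

Let $\pi_l$ be the probability that some path meets both $I$ and $J+l$. For every $\xi$ outside this event, $Y_I$ and $Y_{J+l}$ are conditionally independent. Therefore
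$$|\operatorname{Cov}(a,T_{\rm out}^lb)|\le2\pi_l+\big|\operatorname{Cov}\big(\mathbb E[a\mid\xi],\mathbb E[T_{\rm out}^lb\mid\xi]\big)\big|.$$
The two conditional expectations depend only on the chains $\xi^k$ with $k\le\max(|I|,|J|)$, at times in $I$ and $J+l$ respectively. These chains together form a finite irreducible aperiodic Markov chain. So the last term tends to zero.

It remains to show that $\pi_l\to0$ in the Cesàro sense. For $s\in I$ follow the links, open or not, to the right. This gives a deterministic sequence $s=t_0<t_1<\cdots$. The path through $s$ meets $J+l$ only if this sequence does and all links up to that point are open. There are two cases.

If the sequence is finite, or if the types of its links tend to infinity, it has density zero, because a link of type $k$ has length greater than $k$. It then meets $J+l$ only for a set of $l$ of density zero.

Otherwise some type $k$ occurs infinitely often. Each link of this type is closed with probability at least $k^{-4}(1-p_k)>0$, whatever the states of the earlier ones. So the probability that the path through $s$ reaches $J+l$ tends to zero.

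Summing over $s\in I$ completes the proof. ∎

**Theorem IV.3 (Optimality of the weak converse).** *For every $d\ge2$ and $0<C<\log d$ there is a classical, stationary, output weakly mixing, and hence ergodic, IMC channel $W$ with $d+1$ input letters and $d$ output letters such that $C(W)=C_{\rm Holevo}(W)=C$ and*
$$\lim_{n\to\infty}e_n(R)=\lim_{n\to\infty}\bar e_n(R)=1-\frac CR\qquad\text{for all }R\in(C,\log d).$$

*Proof.* We take the channel (5). By Lemmas IV.1 and IV.2 it suffices to verify the second assumption of Lemma II.1.

Let $r=R/\log d\in(c,1)$. By Lemma III.1 choose $k=k_n\sim n^{1/3}$ with $r_k\to r$. Put $m=\lfloor\sqrt n\rfloor$ and $J=\lfloor n/(m+k)\rfloor$. Consider the words made of $J$ runs of $m$ data letters, each run followed by $k$ letters $\#$, padded with $\#$ to length $n$. All these words have the same links inside $[1,n]$. The links have type $k$, and their number is
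$$(J-1)\lfloor mr_k\rfloor=rn+o(n).$$
Since the links form paths, the differences $x_t-x_s$ along them can be prescribed arbitrarily. Choosing one word for each prescription gives $2^{nR+o(n)}$ code words.

The receiver computes $Y_t-Y_s$ along every link. This recovers the message whenever $\xi^k=1$ throughout $[1,n]$. That event has probability at least $p_k-nk^{-4}$, which tends to $c/r=C/R$. ∎

**Remark IV.4.** Every code has average success probability at most $d^n/M$, so the range of rates cannot be extended beyond $\log d$. The $\varepsilon$-capacity of our channel is $\min\{C/(1-\varepsilon),\log d\}$ for all $0<\varepsilon<1$, the largest value compatible with (1). IMC channels have decaying input memory and anticipation, so the weak converse of [1, Section V] is asymptotically optimal as well.

## V. Extension to Exponentially Mixing Channels

The channel (5) has no uniform mixing rate, for two reasons. The ends of a long link are strongly correlated, and a slow chain $\xi^k$ can be observed on both sides of a long gap. We remove the first effect with Lemma III.3. We remove the second by letting each random choice govern a single marker, so that it is invisible from at least one side of every gap.

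Classical outputs ($\kappa=1$) and quantum outputs ($\kappa=2$) are treated together. Throughout this section $d$ is a prime power and
$$\gamma\ge\frac\kappa2,\qquad\theta=\frac\kappa{\kappa+2\gamma}\le\frac12,\qquad0<C<R_0<\frac{\kappa^2\log d}{4(\kappa+\gamma)}.\tag{6}$$

### A. States on Pairs of Sites

Index the standard basis by $\mathbb F_d$, and let $\chi$ be a non-trivial additive character. For $u\in\mathbb F_d^\kappa$ define
$$\kappa=1:\qquad U_u|y\rangle=|y+u\rangle,\qquad\Phi_0=\frac1d\sum_y|yy\rangle\langle yy|,$$
$$\kappa=2:\qquad U_{(u',u'')}|y\rangle=\chi(u''y)|y+u'\rangle,\qquad\Phi_0=\frac1d\sum_{y,y'}|yy\rangle\langle y'y'|,$$
and put $\Phi_u=(\mathbf 1\otimes U_u)\Phi_0(\mathbf 1\otimes U_u)^*$. For a vector $u$ with entries in $\mathbb F_d^\kappa$, the symbols $U_u$ and $\Phi_u$ denote the corresponding tensor products.

The $\Phi_u$ are normalized projections of equal rank, with mutually orthogonal ranges that span the whole space. Both marginals of $\Phi_u$ are tracial. Conjugation by $\mathbf 1\otimes U_v$ takes $\Phi_u$ to $\Phi_{u+v}$.

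**Lemma V.1.** *Let $u$ be a random vector with $|\mathbb E\psi(u)|\le\varepsilon$ for every non-trivial character $\psi$. For observables $a$ on the left members and $b$ on the right members of the pairs,*
$$\big|\mathbb E\operatorname{tr}\big(\Phi_u(a\otimes b)\big)-\tau(a)\tau(b)\big|\le\varepsilon\|a\|\|b\|.$$

*Proof.* For $\kappa=1$ replace $a$ and $b$ by their diagonal parts. In both cases we then have $\operatorname{tr}(\Phi_u(a\otimes b))=\tau(a^{\mathsf T}U_u^*bU_u)$.

Expand $b$ in the diagonal characters if $\kappa=1$, and in the operators $U_v$ if $\kappa=2$. These systems are orthonormal for the norm $\tau(b^*b)^{1/2}$. Conjugation by $U_u$ multiplies each basis element other than $\mathbf 1$ by a non-trivial character of $u$. So $\mathbb E\,U_u^*bU_u-\tau(b)\mathbf 1$ has size at most $\varepsilon\|b\|$ in this norm. The Cauchy-Schwarz inequality gives the claim. ∎

### B. Junctions

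A *slot* is an interval of $\ell$ sites. Put
$$V=\mathbb F_d^{\kappa\ell},\qquad q=d^{\kappa\ell},\qquad h=\lfloor\theta\kappa\ell-\log_d36\rfloor,\qquad R_1=\frac{h\log d}{2\ell(1+\theta)}.$$
As $\ell\to\infty$, $R_1$ tends to the upper limit in (6). Fix $\ell$ with $R_1>R_0$. For $k\ge1$ put
$$m_k=\Big\lfloor\frac{\beta_kk^2}{1+\theta}\Big\rfloor,\qquad\Delta_k=k^2-m_k,\qquad R(k)=\frac{hm_k\log d}{2\ell k^2}.$$
Then $R(k)-\beta_kR_1\to0$ and
$$\Delta_k\ge\frac{\theta k^2}{1+\theta}\ge\theta m_k.\tag{7}$$

Call $k$ *active* if $k\ge2\ell$ and $R(k)>C$. For active $k$ put $p_k=C/R(k)$. Condition (2) holds with $m=m_k$ and $\Delta=\Delta_k$. Let $\Omega_k\subseteq V^\Lambda$ be the set given by Lemma III.3.

The *junction of type $k$* is an interval consisting of a left arm of $k^2$ slots, a marker of $k$ sites, and a right arm of $k^2$ slots. From left to right, the slots carry the labels
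$$m,\dots,2,1,\quad1-\Delta,\dots,0\quad[\text{marker}]\quad1-\Delta,\dots,0,\quad1,2,\dots,m.\tag{8}$$
The non-positive labels run in the same direction in both arms. As a result, any $\Delta$ consecutive entries of (8) are distinct.

We define a state $\omega_k$ on $\mathcal B^{\mathbb Z}$ as follows. Draw $u$ uniformly from $\Omega_k$, put the two slots labelled $i$ in the state $\Phi_{u_i}$ for each $i\in\Lambda$, and put all other sites in the tracial state. Finally let
$$\omega_k'=p_k\omega_k+(1-p_k)\tau .$$
Both states are tracial on every set of sites that meets at most one slot of each label.

**Lemma V.2.** *There is a constant $K_0$ such that for all active $k$, all $t$ and $g\geq 1$, and all $a\in\mathcal B^{(-\infty,t]}$, $b\in\mathcal B^{[t+g+1,\infty)}$ of norm at most one,*
$$|\omega'_k(ab)-\omega'_k(a)\omega'_k(b)|\le K_0d^{-\gamma g}.$$

*Proof.* Call the two half-lines the past and the future. We may assume $g\ge\ell$. If one half-line misses the junction, the covariance is zero. So we may also assume that the gap lies inside the junction.

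Call a slot *erased* if it is contained in the gap. Every other slot meets exactly one half-line, and we assign the whole slot to that side. Let $E$ be the set of labels having an erased slot. Let $K$ be the set of labels whose two slots are on the same side, and let $F$ be the set of remaining labels.

We check that this partition is admissible. If some label has both slots on the past side, then the whole left arm lies in the past. In this case $K$ consists of the first few labels of the right arm, read outwards from the marker. The same holds with the two sides exchanged. By (8), $K$ is initial in either case. If a positive label lies in $F$, so do all larger ones, since their slots are farther out in both arms. This proves admissibility. Note also that $K=\emptyset$ if the gap meets the marker.

Suppose that $K$ is empty or lies on the past side; the other case is symmetric. Then $\omega_k(b)=\omega'_k(b)=\tau(b)$. Conditionally on $u_K$, the state outside the erased slots is the product of $\Phi_{u_K}$, of $\mathbb E[\Phi_{u_F}\mid u_K]$, and of a tracial state. Taking partial expectations of $a$ and $b$ in the first and the last factor does not increase their norms. We apply Lemma V.1 to the middle factor and average over $u_K$. This gives
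$$|\omega_k(ab)-\omega_k(a)\tau(b)|\le\varepsilon,$$
where $\varepsilon$ is the bound from Lemma III.3. Since $\tau(ab)=\tau(a)\tau(b)$, the covariance in $\omega'_k$ is at most $\varepsilon$ in modulus as well.

Let $e$ be the number of erased slots. They are consecutive in (8). If $e\ge\Delta_k$, then $|E|\ge\Delta_k$ and $\varepsilon=0$. Otherwise $|E|=e$, and we use $q^{(1-\theta)/(2\theta)}=d^{\gamma\ell}$.

If the gap misses the marker, then $e\ell\ge g-2\ell$, so $\varepsilon\le d^{2\gamma\ell}d^{-\gamma g}$. If it meets the marker, then $e\ell\ge g-2\ell-k$ and $K=\emptyset$, so
$$\varepsilon\le2^{-\Delta_k}d^{\gamma k}\,d^{2\gamma\ell}d^{-\gamma g}.$$
By (7), $2^{-\Delta_k}d^{\gamma k}$ is bounded in $k$. ∎

### C. The Channel

**Theorem V.3 (Fano bound under exponential mixing).** *Let $d$ be a prime power, let $\kappa\in\{1,2\}$, and let $\gamma,C,R_0$ satisfy (6). There is a stationary IMC cq-channel $W$ with $d^\kappa+2$ input letters and output dimension $d$, classical if $\kappa=1$, such that*
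$$\alpha_W(g)=O(d^{-\gamma g}),\qquad C(W)=C,$$
*and $W$ attains the Fano bound at every $R\in(C,R_0)$. In particular $C^\dagger(W)\ge R_0$.*

*Proof.* Let $A=\mathbb F_d^\kappa\cup\{*,\#\}$, with $\mathbb F_d^\kappa$ as the data letters. A *cell of type $k$* in a word or sequence is a maximal interval consisting of a non-empty run of $*$, exactly $k$ letters $\#$, and a non-empty run of data letters, in this order. Here $k$ must be active, and the two outer runs may be infinite. Distinct cells are disjoint.

On a cell of type $k$, align the marker of $\omega'_k$ with the letters $\#$ and restrict the state to the cell. Then conjugate by $U_{x_t}$ at each site $t$ of the cell that carries a data letter. Let $W(x,\cdot)$ be the product of these states and of the tracial state on all remaining sites. The channel is stationary, and it is classical if $\kappa=1$.

*The IMC property.* Let $I$ be a finite interval. If the intersection of a cell with $I$ does not contain both a letter $*$ and a data letter, it misses one arm and carries the tracial state. The other intersections are exactly the cells of the word $x_I$, and their states are determined by $x_I$.

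*Mixing.* At most one cell meets both sides of a given gap. Partial expectations over the other factors, and conjugations by single-site unitaries, enlarge neither supports nor norms. Hence $\alpha_W(g)\le K_0d^{-\gamma g}$ by Lemma V.2.

*Entropy.* The quantity $n\log d-S(D_{x^n})$ is the sum of $S(\omega'_k|_I\,\|\,\tau)$ over the cells $I$ of $x^n$, where $k$ is the type of $I$. Consider one cell, and let $1,\dots,j$ be the positive labels both of whose slots meet $I$, where $j\ge0$. Larger labels contribute only tracial factors.

By Lemma III.3, the state $\omega_k$ on all slots with labels at most $j$ is a normalized projection whose rank is $d^{-hj}$ times the full dimension. Convexity and monotonicity of relative entropy give
$$S(\omega'_k|_I\,\|\,\tau)\le p_khj\log d .$$
If $j\ge1$, then
$$|I|\ge2\ell(\Delta_k+j-1)+k\ge2\ell(\Delta_k+j)\ge\frac{2\ell jk^2}{m_k}.$$
So in all cases $S(\omega'_k|_I\,\|\,\tau)\le p_kR(k)|I|=C|I|$. This proves the first assumption of Lemma II.1.

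*Codes.* Let $R\in(C,R_0)$. By Lemma III.1 choose $k=k_n$ with $2\ell k^2+k\le n$, $2\ell k^2/n\to1$ and $\beta_k\to R/R_1$. Then $R(k)\to R$, so $k$ is eventually active and $p_k\to C/R$.

For $v\in V^\Lambda$ send $\ell k^2$ letters $*$, then $k$ letters $\#$, then $v$, and pad with $\#$. The receiver measures the range projections of the $\Phi_u$ on each pair of slots. In the component $\omega_k$, which has weight $p_k$, the outcome is uniform on $v+\Omega_k$.

Lemma III.2 with $\eta=1/n$ now gives at least $d^{hm_k}/n=2^{nR-o(n)}$ code words. Each is decoded correctly with probability at least $p_k(1-1/n)$. Lemma II.1 completes the proof. ∎

## VI. Strong Converse Capacity of Rapidly Mixing Channels

We now show that the order $1/\gamma$ in Theorem V.3 cannot be improved.

**Lemma VI.1.** *Let $D$ be a density operator on $\mathcal H_1\otimes\mathcal H_2$, where both spaces are finite-dimensional and $\dim\mathcal H_2=N$. Let $D_1,D_2$ be its marginals and $X=D-D_1\otimes D_2$. Suppose that $|\operatorname{tr}(X(a\otimes b))|\le\alpha\|a\|\|b\|$ for all $a,b$. Then*
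$$\|X\|_1\le2N^{\kappa/2}\alpha,$$
*with $\kappa=2$ in general and $\kappa=1$ if $D$ is diagonal in a product basis.*

*Proof.* The general case is (A2). In the diagonal case let $s_j$ be independent uniform signs. The Cauchy-Schwarz and Khintchine inequalities give
$$\sum_{i,j}|X(i,j)|\le2\sqrt N\;\mathbb E\sum_i\Big|\sum_js_jX(i,j)\Big|\le2\sqrt N\alpha.\qquad∎$$

**Theorem VI.2 (Strong converse bound).** *Let $W$ be a stationary IMC cq-channel with output dimension $d\ge2$. Let $\kappa=2$, or let $\kappa=1$ and $W$ be classical. Suppose that $\liminf_{g\to\infty}d^{\gamma g}\alpha_W(g)<\infty$ for some $\gamma>0$. Then*
$$C^\dagger(W)\le(1-\theta)C(W)+\theta\kappa\log d,\qquad\theta=\frac\kappa{\kappa+2\gamma}.$$

*Proof.* Since $\alpha_W$ is non-increasing, it tends to zero. Thus $W$ is ergodic and $C:=C(W)=C_{\rm Holevo}(W)$.

Let $g$ run through a sequence tending to infinity on which $d^{\gamma g}\alpha_W(g)$ is bounded. Put
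$$\ell=\lfloor2\gamma g/\kappa-\sqrt g\rfloor,\qquad L=\ell+g,\qquad\varepsilon=d^{\kappa\ell/2}\alpha_W(g),\qquad\delta=2\varepsilon\log d+\frac2L .$$
Along this sequence $\varepsilon\to0$, $\delta\to0$ and $g/L\to\theta$. For now fix $g$ with $\ell\ge1$ and $\varepsilon\le1$.

For a block length $n$ put $J=\lfloor n/L\rfloor$ and $B_j=(j-1)L+[1,\ell]$ for $1\le j\le J$. Let $B=\bigcup_jB_j$ and $G=[1,n]\setminus B$. Fix $x^n$, write $D=D_{x^n}$, and let $D_B$ and $D_j$ be its marginals on $B$ and $B_j$. Put $s=\sum_jS(D_j)$. All error terms below are uniform in $x^n$ as $n\to\infty$.

*Step 1: the entropy on $B$ is almost additive.* By Lemma VI.1, the state on $B_1\cup\dots\cup B_j$ is within $2\varepsilon$ in trace norm of the product of its marginals on $B_1\cup\dots\cup B_{j-1}$ and $B_j$. The chain rule and (A3) give
$$S(D_B)\ge s-J(2\varepsilon\ell\log d+2)\ge s-\delta n.\tag{9}$$

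*Step 2: typical projections of product states.* Let $\sigma_1,\dots,\sigma_J$ be density operators on the blocks with $\mu:=-\sum_j\operatorname{tr}(D_j\log\sigma_j)<\infty$. Put
$$\tilde\sigma=\bigotimes_j\tfrac12(\sigma_j+d^{-\ell}\mathbf 1).$$
The observable $-\log\tilde\sigma$ is a sum of $J$ block observables of norm at most $\ell\log d+1$. Its mean in $D_B$ is at most $\mu+J\le\mu+\delta n$. Its variance is $o(n^2)$, uniformly in the $\sigma_j$, because $\alpha_W\to0$.

Let $Q$ be the spectral projection of $\tilde\sigma$ for the eigenvalues at least $2^{-\mu-2\delta n}$. By Chebyshev's inequality,
$$\operatorname{tr}(D_BQ)=1-o(1),\qquad Q\le2^{\mu+2\delta n}\tilde\sigma.\tag{10}$$

*Step 3: large eigenvalues of $D_B$ have little weight.* Draw an eigenvalue $\lambda_i$ of $D_B$ with probability $\lambda_i$, and put $\zeta=-\log\lambda_i$. Then $\mathbb E\zeta=S(D_B)$.

Apply (10) with $\sigma_j=D_j$, so that $\operatorname{tr}Q\le2^{s+2\delta n}$. Let $D'\le D_B$ be the part of $D_B$ belonging to the eigenvalues below $2^{-s-3\delta n}$. Then
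$$\Pr(\zeta>s+3\delta n)=\operatorname{tr}(D'Q)+\operatorname{tr}(D'(\mathbf 1-Q))\le2^{-\delta n}+o(1).$$
Also $\Pr(\zeta>n\log d+y)\le2^{-y}$ for $y\ge0$. Hence $\mathbb E(\zeta-s)_+\le3\delta n+o(n)$. By (9), for large $n$,
$$\mathbb E(s-\zeta)_+=s-S(D_B)+\mathbb E(\zeta-s)_+\le5\delta n .$$
Let $P$ be the spectral projection of $D_B$ for the eigenvalues at most $2^{-s+\sqrt\delta n}$. Markov's inequality gives
$$\operatorname{tr}(D_B(\mathbf 1-P))\le5\sqrt\delta.\tag{11}$$

*Step 4: comparison with a fixed state.* By (A4) there is a density operator $\sigma$ with $S(D_{y^\ell}\|\sigma)\le C_\ell(W)\le\ell C$ for all $y^\ell\in A^\ell$. Apply (10) again, now with $\sigma_j=\sigma$ for all $j$. Since $W$ is stationary and IMC, we have $\mu\le s+J\ell C$. The state $\hat\sigma=\tilde\sigma\otimes d^{-|G|}\mathbf 1_G$ does not depend on $x^n$.

With the new $Q$, put $X=QP\otimes\mathbf 1_G$. By (A5), $D\le d^{(\kappa-1)|G|}D_B\otimes\mathbf 1_G$. Therefore
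$$XDX^*\le d^{(\kappa-1)|G|}\,2^{-s+\sqrt\delta n}\,Q\otimes\mathbf 1_G\le2^{r_n}\hat\sigma,$$
where
$$r_n=J\ell C+\kappa|G|\log d+(2\delta+\sqrt\delta)n .$$
From $\mathbf 1-QP=(\mathbf 1-Q)+Q(\mathbf 1-P)$, (10) and (11) we obtain the Hilbert-Schmidt estimate
$$\|(\mathbf 1-X)D^{1/2}\|_2^2\le5\sqrt\delta+o(1).$$
So for every $0\le b\le\mathbf 1$,
$$\operatorname{tr}(Db)\le2\|b^{1/2}XD^{1/2}\|_2^2+2\|(\mathbf 1-X)D^{1/2}\|_2^2\le2^{r_n+1}\operatorname{tr}(\hat\sigma b)+10\sqrt\delta+o(1).$$

Apply this to each word of a code and its decoding operator. Since $\sum_i\operatorname{tr}(\hat\sigma b_i)\le1$, averaging gives
$$1-\bar e_n(R)\le2^{r_n+1-nR}+10\sqrt\delta+o(1).$$
Finally,
$$\lim_{n\to\infty}\frac{r_n}n=\frac{\ell C+\kappa g\log d}L+2\delta+\sqrt\delta ,$$
and this tends to $(1-\theta)C+\theta\kappa\log d$ along our sequence of $g$. For any larger $R$ we thus have $\limsup_n(1-\bar e_n(R))\le10\sqrt\delta$ for all large $g$ in the sequence. Letting $g\to\infty$ shows that $\bar e_n(R)\to1$. ∎

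**Corollary VI.3 (Mixing threshold).** *Let $d\ge2$ and $f:\mathbb N\to(0,\infty)$. The following statements are equivalent.*

1. *$\liminf_{g\to\infty}f(g)^{1/g}=0$.*
2. *The strong converse holds for every stationary IMC cq-channel with output dimension $d$ and $\alpha_W=O(f)$.*
3. *The strong converse holds for every classical channel with these properties.*

*Proof.* Under 1), Theorem VI.2 applies for every $\gamma$, and letting $\gamma\to\infty$ gives 2). Clearly 2) implies 3).

Suppose that 1) fails. Choose a prime $p$ dividing $d$, and $\gamma\ge\frac12$ with $p^{-\gamma g}=O(f(g))$. Theorem V.3 gives a classical channel with $p$ output letters and $\alpha_W=O(f)$ for which the strong converse fails. Append to each output letter an independent uniform letter from an alphabet of size $d/p$. The resulting channel violates 3). ∎

Let $G_2(\gamma)$ be the supremum of $(C^\dagger(W)-C(W))/\log d$ over all stationary IMC cq-channels with output dimension $d$ and $\alpha_W(g)=O(d^{-\gamma g})$. Let $G_1(\gamma)$ be the same supremum over classical channels.

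**Corollary VI.4 (Size of the gap).** *If $d$ is a prime power and $\gamma\ge1$, then*
$$\frac1{4+4\gamma}\le G_1(\gamma)\le\frac1{1+2\gamma}\le\frac1{2+\gamma}\le G_2(\gamma)\le\frac2{1+\gamma}.$$
*In particular $G_1(\gamma)<G_2(\gamma)$ for $\gamma>1$.*

*Proof.* For the lower bounds, let $C\downarrow0$ and let $R_0$ approach its upper limit in Theorem V.3. The upper bounds follow from Theorem VI.2. ∎

For each type of output the two bounds differ by a factor of at most three, and this factor tends to two as $\gamma\to\infty$.

## VII. Appendix

We state here the standard facts used above. All Hilbert spaces are finite-dimensional.

**(A1) Kloosterman sums** (Weil; see [26, Theorem 5.45]). For a non-trivial additive character $\chi$ of $\mathbb F_q$ and non-zero $v,w\in\mathbb F_q$,
$$\Big|\sum_{z\ne0}\chi(vz^{-1}+wz)\Big|\le2\sqrt q .$$

**(A2) Local and global norms** [23, Proposition 2.3]. For every operator $X$ on $\mathbb C^{N_1}\otimes\mathbb C^{N_2}$,
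$$\|X\|_1\le2\min(N_1,N_2)\sup_{\|a\|,\|b\|\le1}|\operatorname{tr}(X(a\otimes b))| .$$

**(A3) Continuity of conditional entropy** [27, Lemma 2]. If two states on $\mathcal H_1\otimes\mathcal H_2$ differ by at most $2\varepsilon\le2$ in trace norm, then their conditional entropies of system 2 given system 1 differ by at most $2\varepsilon\log\dim\mathcal H_2+2$.

**(A4) Divergence radius** [28]. If a finite family of states $D_y$ has maximal Holevo information $C'$, then there is a state $\sigma$ with $S(D_y\|\sigma)\le C'$ for all $y$.

**(A5) Domination by a marginal.** A state $D$ on $\mathcal H_1\otimes\mathbb C^N$ satisfies $D\le N\,D_1\otimes\mathbf 1$. Indeed, $D_1\otimes\mathbf 1/N$ is the average of the $N^2$ conjugates of $D$ by the Weyl operators on $\mathbb C^N$, and $D$ is one of them. If $D$ is diagonal in a product basis, then $D\le D_1\otimes\mathbf 1$.

## References

[1] I. Bjelaković and H. Boche, "Ergodic classical-quantum channels: Structure and coding theorems," *IEEE Trans. Inf. Theory* 54, 2008; arXiv:quant-ph/0609229.

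[2] A. S. Holevo, "The capacity of the quantum channel with general signal states," *IEEE Trans. Inf. Theory* 44, 1998.

[3] B. Schumacher and M. D. Westmoreland, "Sending classical information via noisy quantum channels," *Phys. Rev. A* 56, 1997.

[4] A. Winter, "Coding theorem and strong converse for quantum channels," *IEEE Trans. Inf. Theory* 45, 1999.

[5] T. Ogawa and H. Nagaoka, "Strong converse to the quantum channel coding theorem," *IEEE Trans. Inf. Theory* 45, 1999.

[6] H.-C. Cheng and M. Tomamichel, "No information transmission through quantum channels above capacity," arXiv:2609.08998.

[7] S. Beigi and M. Tomamichel, "Strong converses for quantum channel capacities from blowing-up lemmata," arXiv:2609.11771.

[8] J. Wolfowitz, "A note on the strong converse of the coding theorem for the general discrete finite-memory channel," *Inform. Control* 3, 1960.

[9] T. Dorlas and C. Morgan, "The strong converse theorem for the product-state capacity of quantum channels with ergodic Markovian memory," arXiv:1602.08362.

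[10] S. Verdú and T. S. Han, "A general formula for channel capacity," *IEEE Trans. Inf. Theory* 40, 1994.

[11] M. Hayashi and H. Nagaoka, "General formulas for capacity of classical-quantum channels," *IEEE Trans. Inf. Theory* 49, 2003.

[12] R. Ahlswede, "The weak capacity of averaged channels," *Z. Wahrscheinlichkeitstheorie verw. Geb.* 11, 1968.

[13] K. Winkelbauer, "On the coding theorem for decomposable discrete information channels I, II," *Kybernetika* 7, 1971.

[14] N. Datta and T. Dorlas, "Classical capacity of quantum channels with general Markovian correlated noise," *J. Stat. Phys.* 134, 2009.

[15] T. Dorlas and C. Morgan, "The invalidity of a strong capacity for a quantum channel with memory," arXiv:1108.4282.

[16] J. Naor and M. Naor, "Small-bias probability spaces: Efficient constructions and applications," *SIAM J. Comput.* 22, 1993.

[17] A. Ambainis and A. Smith, "Small pseudo-random families of matrices: Derandomizing approximate quantum encryption," *Proc. RANDOM*, 2004.

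[18] R. T. Sukhavasi and B. Hassibi, "Linear time-invariant anytime codes for control over noisy channels," *IEEE Trans. Autom. Control* 61, 2016.

[19] G. Vitagliano, A. Riera and J. I. Latorre, "Volume-law scaling for the entanglement entropy in spin-1/2 chains," *New J. Phys.* 12, 2010.

[20] M. B. Hastings, "Entropy and entanglement in quantum ground states," *Phys. Rev. B* 76, 2007.

[21] F. G. S. L. Brandão and M. Horodecki, "Exponential decay of correlations implies area law," *Commun. Math. Phys.* 333, 2015.

[22] D. Kretschmann and R. F. Werner, "Quantum channels with memory," *Phys. Rev. A* 72, 2005.

[23] W. H. G. Corrêa, L. Lami and C. Palazuelos, "Maximal gap between local and global distinguishability of bipartite quantum states," arXiv:2110.04387.

[24] R. L. Adler, "Ergodic and mixing properties of infinite memory channels," *Proc. Amer. Math. Soc.* 12, 1961.

[25] A. Feinstein, "A new basic theorem of information theory," *IRE Trans. Inf. Theory* 4, 1954.

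[26] R. Lidl and H. Niederreiter, *Finite Fields*, 2nd ed., Cambridge University Press, 1997.

[27] A. Winter, "Tight uniform continuity bounds for quantum entropies," *Commun. Math. Phys.* 347, 2016.

[28] B. Schumacher and M. D. Westmoreland, "Optimal signal ensembles," *Phys. Rev. A* 63, 2001.
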